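# Relaxed Pareto Set Identification: the Minimax Fixed Budget Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of returning $k$ Pareto optimal arms of a $K$-armed bandit with $D$ objectives, using $T$ samples. The known algorithm pays for every arm, even when most arms are optimal and $k$ is small. We determine how much of this cost is necessary. Suppose that $p$ optimal arms have gap at least $\omega$, with $k\le p<K$. For every fixed $D\ge4$, the minimax error probability is $\exp(-\Theta(T\omega^2/(\sigma^2N)))$ up to factors polynomial in $K$, where
$$N=K-p+k+K^{\frac{D-3}{D-1}}.$$
For $D=3$ the last term becomes polylogarithmic. For $D=2$ the error exponent obeys a different law, $N=Kk/p$, up to logarithmic factors. The rate for $D\ge4$ is attained by Orthant Elimination, an algorithm that needs neither $\omega$ nor the noise level $\sigma$.

## 1 INTRODUCTION

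In a multi-objective bandit, each pull returns a noisy vector of $D$ criteria. The arms worth keeping are those that no other arm beats on every criterion. Pareto Set Identification (PSI) asks for all of them (Auer et al., 2016). When they are numerous, a shortlist is often enough, which motivates the PSI-$k$ relaxation of Kone et al. (2023): return any $k$ optimal arms.

Kone et al. (2024) initiated the fixed-budget study of both problems. Their PSI-$k$ algorithm, EGE-SR-$k$, has an error bound with exponent of order $T/(\sigma^2H_2^{(k)}\log K)$. The complexity $H_2^{(k)}$ is computed after raising the gaps of the optimal arms to the $k$-th largest of them. They single out the case where almost all arms are optimal and $k$ is small, and give no lower bound for PSI-$k$. When all gaps are of order $\omega$, however, $H_2^{(k)}$ is of order $K/\omega^2$ for every $k$. One optimal arm then appears to cost as much as the whole Pareto set.

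We show that it can cost polynomially less, and that the dimension of the Pareto front limits the saving. We prove a lower bound for all $D\ge2$ and $k\le p<K$ (Theorem 2). We introduce Orthant Elimination (Theorem 1 and Corollary 1), which matches this bound up to a constant for each $D\ge4$, and up to a factor $\log^2K$ for $D=3$. With four objectives and few sub-optimal arms, for instance, the cost of one optimal arm drops from $K\log K$ to $K^{1/3}$. No algorithm does better, and $K^{1/3}$ optimal arms can be found at the same cost. The factor $K\log K$ comes from EGE-SR-$k$ itself and not from its analysis (Proposition 1). Section 5 treats two objectives.

**Related work** The closest result is Theorem 3 of Kone et al. (2024), described above. To our knowledge it is the best fixed-budget guarantee for PSI-$k$. With fixed confidence, the upper bound of Kone et al. (2023) is also linear in $K$ when the gaps are comparable, and their lower bound concerns an instance whose Pareto set has at most $k+2$ arms. The asymptotically optimal algorithms of Crepon et al. (2024) and Kone et al. (2025) address exact PSI. Degenne and Koolen (2019) characterize fixed-confidence problems with several correct answers, but fixed-confidence rates need not be attainable with a fixed budget (Degenne, 2023). For a single objective, Zhao et al. (2023) showed that an abundance of good arms reduces the error.

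We borrow three ideas. Perturbing an objective by summable penalties centered at successive near-maximizers comes from the variational principles of Ekeland (1974) and Borwein and Preiss (1987). Our lower bounds move one arm at a time, as in Carpentier and Locatelli (2016). The slowly loosening test of Section 5 follows Grossman and Moshkovitz (2016) and Gong and Sellke (2023).

## 2 SETTING

There are $K\ge2$ arms with means $\theta_1,\dots,\theta_K\in\mathbb R^D$, where $D\ge2$. Samples are independent and have $\sigma$-subgaussian coordinates. Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the sup norm and $\mathbf 1=(1,\dots,1)$. We write $c_D,C_D$ for positive constants depending only on $D$. Let
$$\mathrm M(x,y):=\max_d\,(x^d-y^d),\qquad \mathrm M(i,j):=\mathrm M(\theta_i,\theta_j).$$
Arm $i$ is *sub-optimal* if $\mathrm M(i,j)<0$ for some $j$. The other arms are *optimal* and form the Pareto set $\mathcal S^\star$.

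An algorithm, possibly randomized, makes at most $T$ adaptive pulls and outputs a set $\widehat S$. It is correct if $\widehat S$ consists of $\min(k,|\mathcal S^\star|)$ optimal arms. Its error probability on the instance $\nu$ is $e_{T,k}(\nu)$.

We use the gaps of Auer et al. (2016). A sub-optimal arm has gap $\Delta_i:=\max_j(-\mathrm M(i,j))$, and an optimal arm has gap
$$\Delta_i:=\min\Big\{\min_{j\in\mathcal S^\star\setminus\{i\}}\mathrm M(i,j)\wedge \mathrm M(j,i),\ \min_{j\notin\mathcal S^\star}\big[\mathrm M(j,i)^++\Delta_j\big]\Big\}.$$
By Lemma 1 of Kone et al. (2024),
$$\mathrm M(i,j)\ge\Delta_i\quad\text{for all } i\in\mathcal S^\star,\ j\ne i.\tag{1}$$
As in that paper, $\omega_{(p)}$ is the $p$-th largest gap of an optimal arm, or $0$ if $|\mathcal S^\star|<p$.

**Definition 1.** For $p\ge k$ and $\omega>0$, the class $\mathcal C(p,\omega)$ contains the instances with $\omega_{(p)}\ge\omega$. In such an instance we fix $p$ optimal arms of gap at least $\omega$ and call them *good*. Nothing further is assumed about the other $K-p$ arms.

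Our results feature the sum
$$\varphi_D(K):=\sum_{l=1}^K l^{-2/(D-1)}.$$
It is of order $1$ for $D=2$, of order $\log K$ for $D=3$, and of order $K^{(D-3)/(D-1)}$ for $D\ge4$. The *effective number of arms* is
$$N_2:=\frac{Kk}{p},\qquad N_D:=K-p+k+\varphi_D(K)\quad\text{for }D\ge3.$$

## 3 ALGORITHMS

### 3.1 Orthant Elimination

An orthant $\{x:x\ge a\}$ contains every point that dominates one of its points. To certify arms inside it, we only need accurate estimates of the arms near it. Orthant Elimination (OE) therefore looks for the highest orthant containing $q$ arms and discards the arms far from it. A penalty keeps the orthant from drifting in later rounds.

The parameters are an integer $q\in[k,K]$, a number of rounds $R$, and slopes $\eta_1,\dots,\eta_{R-1}>0$ with $\sum_r\eta_r\le1/2$. They determine the sizes of the active sets,
$$\lambda_1:=K,\qquad \lambda_{r+1}:=\lambda_r\wedge\Big\lfloor (D+1)q+\big(2^{R-r+1}D^2/\eta_r\big)^{D-1}\Big\rfloor,\tag{2}$$
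and, for $T>K$, the sample sizes
$$n_r:=4^{r-R}\,\frac{T-K}{W},\qquad\text{where } W:=\sum_{r=1}^R4^{r-R}\lambda_r .$$

**Algorithm 1: Orthant Elimination**

Start from $A_1:=[K]$ and $f_1(a):=\sum_d a^d$. For $r=1,\dots,R$:

1. Sample each $i\in A_r$ until it has $\lceil n_r\rceil$ samples. Let $\widehat\theta_i(r)$ be their mean.
2. Call $a\in\mathbb R^D$ *feasible* if at least $q$ arms of $A_r$ satisfy $\widehat\theta_i(r)\ge a$. Let $a_r$ maximize $f_r$ over the feasible points.
3. If $r<R$, let $A_{r+1}$ contain the $\lambda_{r+1}$ arms of $A_r$ with the smallest $\mathrm M(a_r,\widehat\theta_i(r))$, and set $f_{r+1}(a):=f_r(a)-\eta_r\|a-a_r\|$.

Let $r(i)$ be the last round in which $i$ is active and $\widehat\theta_i:=\widehat\theta_i(r(i))$. Define the scores
$$Z_i:=\min_{j\ne i}\frac{\mathrm M(\widehat\theta_i,\widehat\theta_j)}{n_{r(i)}^{-1/2}+n_{r(j)}^{-1/2}}.$$
Return the $k$ arms with the largest scores, omitting any whose score is negative.

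Ties are broken arbitrarily. The algorithm uses at most $K+\sum_r\lambda_rn_r=T$ samples. The total penalty is $\frac12$-Lipschitz, so $f_r$ is nondecreasing in each coordinate. Its maximum is thus attained at the coordinatewise minimum of $q$ empirical means, which leaves at most $K^D$ candidates.

### 3.2 Particular Instances

We take
$$R:=1+\Big\lceil\frac{\log_2K}{D-1}\Big\rceil,\qquad \eta_r\propto2^{-r(D-3)/D},\qquad\sum_r\eta_r=\frac12,\tag{3}$$
and consider two ways of choosing $q$.

- **OE-$p$** is given $p$ and uses $q=K-p+k$.
- **OE-all** is given only $k$ and $T$. With $J:=1+\lceil\log_2K\rceil$, it runs OE with budget $\lfloor T/J\rfloor$ for each $q=K\wedge2^tk$, $0\le t<J$. Each arm receives its largest score, and the output rule is unchanged.

## 4 THEORETICAL GUARANTEES

We begin with a bound for generic parameters.

**Theorem 1.** *Let $T>K$ and $p=K-q+k$. On every instance, Orthant Elimination satisfies*
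$$e_{T,k}(\nu)\le2KDR\exp\Big(-\frac{(T-K)\,\omega_{(p)}^2}{128\,\sigma^2W}\Big).$$

Let $\overline\varphi_D:=\varphi_D$ for $D\neq3$, and $\overline\varphi_3:=(\varphi_3)^3$.

**Corollary 1.** *For $T>K$, OE-$p$ satisfies*
$$e_{T,k}(\nu)\le2KDR\exp\Big(-\frac{c_D\,(T-K)\,\omega_{(p)}^2}{\sigma^2\,(K-p+k+\overline\varphi_D(K))}\Big).$$
*For $T\ge4KJ$, OE-all satisfies*
$$e_{T,k}(\nu)\le2KDRJ\exp\Big(-\frac{c_DT}{\sigma^2J}\max_{k\le p\le K}\frac{\omega_{(p)}^2}{K-p+k+\overline\varphi_D(K)}\Big).$$

These bounds gain from spare optimal arms. Unlike the bound for EGE-SR-$k$, they do not gain from large gaps of sub-optimal arms, so neither guarantee implies the other on every instance. Table 1 summarizes the worst case over $\mathcal C(p,\omega)$.

| Objectives | Necessary | Sufficient |
|---|---|---|
| $D=2$ | $Kk/p$ | $K-p+k$, and also $(Kk/p)\log^2K$ as $T\to\infty$ |
| $D=3$ | $K-p+k+\log K$ | $K-p+k+\log^3K$ |
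| $D\ge4$ | $K-p+k+K^{(D-3)/(D-1)}$ | $K-p+k+K^{(D-3)/(D-1)}$ |

*Table 1: The value of $N$ in the exponent $T\omega^2/(\sigma^2N)$, up to constants depending on $D$.*

### 4.1 Lower Bound

The next result applies even to algorithms that know $p$, $\omega$ and $\sigma$. We exclude $p=K$, for which any $k$ arms are a correct answer.

**Theorem 2.** *Let $D\ge2$, $1\le k\le p<K$ and $\omega>0$. For every $T$ and every algorithm, some instance $\nu\in\mathcal C(p,\omega)$ with arms $\mathcal N(\theta_i,\sigma^2I)$ satisfies*
$$e_{T,k}(\nu)\ge\frac1{4K^4}\exp\Big(-\frac{C_D\,T\omega^2}{\sigma^2N_D}\Big).$$

Let $D\ge4$ and $\delta\le(2K)^{-8}$. By Theorem 2 and Corollary 1, the smallest budget that guarantees error $\delta$ on $\mathcal C(p,\omega)$ is
$$\Theta\big(N_D\,\sigma^2\omega^{-2}\log(1/\delta)\big),$$
up to an additive $O(K)$. The same holds for $D=3$ when $K-p+k\ge\log^3K$, and for $D=2$ when $K-p\le k$.

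The term $\varphi_D(K)$ has a geometric origin. Ruling out that an arm at distance $\rho$ dominates the output costs $\rho^{-2}$. On a flat front, the $l$-th nearest arm is at distance about $\omega\, l^{1/(D-1)}$. The sum of these costs is bounded on a curve, logarithmic on a surface, and polynomial beyond. The same instances expose the loss of EGE-SR-$k$.

**Proposition 1.** *Let $k\le K/2$ and $k\le p<K$. For all large $T$, EGE-SR-$k$ satisfies*
$$\sup_{\nu\in\mathcal C(p,\omega)}e_{T,k}(\nu)\ge\frac1{4K^2}\exp\Big(-\frac{C_D\,T\omega^2}{\sigma^2K\log K}\Big).$$

### 4.2 Sketch of proof of Theorem 1

Enlarge the orthant at $a_r$ by $\rho$ in every coordinate. The result is covered by $D$ higher orthants and a cube of side $2D\rho$. Each higher orthant holds fewer than $q$ arms, by maximality of $a_r$. The cube holds at most about $(\rho/\omega)^{D-1}$ good arms, because they form a separated antichain. The schedule (2) therefore keeps every arm near the orthant.

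The penalties force the final apex $a_R$ to stay close to $a_r$, so discarded arms remain far from the final orthant. That orthant holds $q$ arms, at least $k$ of which are good. Their scores exceed those of all sub-optimal arms. Appendix A gives the full proof.

## 5 TWO OBJECTIVES

For $D\ge3$, Theorem 2 shows that a sublinear cost requires almost all arms to be good. For $D=2$, an arm can be close to dominating only a few good arms. The cost of the other arms can then be spread over the front.

**Theorem 3.** *Let $D=2$. There are an absolute constant $c>0$ and an algorithm, given $p$ and $\omega$, such that*
$$\liminf_{T\to\infty}\,-\frac1T\log\sup_{\nu\in\mathcal C(p,\omega)}e_{T,k}(\nu)\ \ge\ \frac{c\,\omega^2}{\sigma^2N_2\log^2K}.$$

The algorithm, given in Appendix C, repeatedly selects the $k$ arms that look cheapest to certify and tests them on blocks of doubling size.

As an illustration, take $k=1$ and $p=K/2$. The effective number of arms is $O(\log^2K)$ with two objectives and $\Omega(K)$ with three.

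## 6 CONCLUSION

We determined the minimax fixed-budget rate of PSI-$k$ up to constants for each $D\ge4$, and the minimax exponent up to a factor $\log^2K$ for $D\in\{2,3\}$. We have not closed these logarithmic gaps. Our constants grow quickly with $D$, and Theorem 3 is only asymptotic, so we make no claim about practical performance. It also remains open to combine our gains with those that EGE-SR-$k$ obtains from clearly sub-optimal arms.

## A ANALYSIS OF ORTHANT ELIMINATION

### A.1 Proof of Theorem 1

We may assume that $\omega:=\omega_{(p)}>0$. Set
$$\varepsilon_r:=2^{R-r}\omega/8,\qquad z:=\varepsilon_r\sqrt{n_r}=\frac\omega8\sqrt{\frac{T-K}W}.$$
Let $\mathcal E$ be the event that, for all $i$ and $r$, the mean of the first $\lceil n_r\rceil$ samples of arm $i$ is within $\varepsilon_r$ of $\theta_i$ in sup norm. The subgaussian tail bound gives
$$\mathbb P(\mathcal E^{\mathsf c})\le2KDR\,e^{-z^2/(2\sigma^2)}.$$
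This is the claimed bound, so it suffices to prove correctness on $\mathcal E$.

**Lemma 1.** *An axis-parallel cube of side $\ell$ contains the means of at most $(1+\ell/\omega)^{D-1}$ good arms.*

*Proof.* Project the cube on the first $D-1$ coordinates, and split the projection into $(\lfloor\ell/\omega\rfloor+1)^{D-1}$ cells of side less than $\omega$. If two good arms $i,j$ project into the same cell and $\theta_i^D\le\theta_j^D$, then $\mathrm M(i,j)<\omega$. This contradicts (1). ∎

**Lemma 2.** *On $\mathcal E$, every $j\in A_r\setminus A_{r+1}$ with $r<R$ satisfies $\mathrm M(a_r,\widehat\theta_j(r))>7D\varepsilon_r/\eta_r$.*

*Proof.* Let $\rho:=7D\varepsilon_r/\eta_r$ and
$$B:=\{j\in A_r:\widehat\theta_j(r)\ge a_r-\rho\mathbf 1\}.$$
These are the active arms with $\mathrm M(a_r,\widehat\theta_j(r))\le\rho$. It is enough to show that $|B|\le\lambda_{r+1}$.

For $d\in[D]$, let $b_d:=a_r-\rho\mathbf 1+2D\rho\, e_d$, where $e_d$ is the $d$-th basis vector. The coordinates of $b_d-a_r$ sum to $D\rho$, and $\|b_d-a_r\|=(2D-1)\rho$. Since the total penalty is $\frac12$-Lipschitz,
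$$f_r(b_d)-f_r(a_r)\ge D\rho-\tfrac12(2D-1)\rho>0.$$
Hence $b_d$ is not feasible, and fewer than $q$ active arms satisfy $\widehat\theta_j(r)\ge b_d$.

Apart from at most $Dq$ such arms, the arms of $B$ have empirical means in the cube $a_r-\rho\mathbf 1+[0,2D\rho]^D$. Their true means lie in a cube of side $2D\rho+2\varepsilon_r$. At most $K-p\le q$ of them are not good. As $D^2/\eta_r\ge8$,
$$1+\frac{2D\rho+2\varepsilon_r}{\omega}\le2^{R-r}\Big(\frac{7D^2}{4\eta_r}+\frac54\Big)\le\frac{2^{R-r+1}D^2}{\eta_r}.$$
Lemma 1 gives $|B|\le(D+1)q+(2^{R-r+1}D^2/\eta_r)^{D-1}$. We also have $|B|\le\lambda_r$, so $|B|\le\lambda_{r+1}$ by (2). ∎

**Lemma 3.** *On $\mathcal E$, $\|a_R-a_r\|\le6D\varepsilon_r/\eta_r$ for all $r<R$.*

*Proof.* Let $v_t:=f_t(a_t)$. Each $f_t$ is $\Lambda$-Lipschitz, with $\Lambda:=D+\frac12$.

Since $\lambda_{t+1}\ge q$, at least $q$ arms of $A_{t+1}$ satisfy $\widehat\theta_i(t)\ge a_t$. Their estimates move by at most $\varepsilon_t+\varepsilon_{t+1}=\frac32\varepsilon_t$, so $a_t-\frac32\varepsilon_t\mathbf 1$ is feasible in round $t+1$. As $f_{t+1}(a_t)=v_t$, we get $v_{t+1}\ge v_t-\frac32\Lambda\varepsilon_t$. Summing over $r\le t<R$ yields
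$$v_R\ge v_r-3\Lambda\varepsilon_r .$$

Conversely, $A_R\subseteq A_r$, so $a_R-\frac32\varepsilon_r\mathbf 1$ is feasible in round $r$. Hence $f_r(a_R)\le v_r+\frac32\Lambda\varepsilon_r$. Penalties are nonnegative, so
$$v_R\le f_r(a_R)-\eta_r\|a_R-a_r\|\le v_r+\tfrac32\Lambda\varepsilon_r-\eta_r\|a_R-a_r\| .$$
The two displays give $\eta_r\|a_R-a_r\|\le\frac92\Lambda\varepsilon_r\le6D\varepsilon_r$. ∎

We now compare the scores on $\mathcal E$. A sub-optimal arm $i$ has $\mathrm M(i,j)<0$ for some $j$. Then $\mathrm M(\widehat\theta_i,\widehat\theta_j)<\varepsilon_{r(i)}+\varepsilon_{r(j)}$, so $Z_i<z$.

At least $q=K-p+k$ arms of $A_R$ satisfy $\widehat\theta_i\ge a_R$, and at least $k$ of them are good. Let $i$ be one of these good arms and let $j\neq i$.

- If $r(j)=R$, then (1) gives $\mathrm M(\widehat\theta_i,\widehat\theta_j)\ge\omega-2\varepsilon_R>2\varepsilon_R$.
- If $r(j)=r<R$, then Lemmas 2 and 3 give
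$$\mathrm M(\widehat\theta_i,\widehat\theta_j)\ge \mathrm M(a_r,\widehat\theta_j)-\|a_R-a_r\|>D\varepsilon_r/\eta_r>\varepsilon_r+\varepsilon_R .$$

Thus $Z_i>z$. The $k$ largest scores all exceed $z>0$, so they belong to optimal arms. ∎

### A.2 Proof of Corollary 1

Let $Y:=\sum_{u=1}^{R-1}2^{u(D-3)/D}$, so that (3) reads $\eta_{R-u}=2^{u(D-3)/D}/(2Y)$. Substituting in (2),
$$\begin{aligned}W&\le K4^{1-R}+\sum_{u=1}^{R-1}4^{1-u}\Big[(D+1)q+\big(2^{u+1}D^2/\eta_{R-u}\big)^{D-1}\Big]\\&\le K^{\frac{D-3}{D-1}}+\tfrac43(D+1)q+4\,(4D^2)^{D-1}\,Y^D.\end{aligned}$$
For $D=2$ we have $Y\le3$, and for $D=3$ we have $Y=R-1$. For $D\ge4$ the sum is geometric with ratio at least $2^{1/4}$, so
$$Y^D\le7^D\,2^{(R-1)(D-3)}\le C_DK^{\frac{D-3}{D-1}}.$$
In all cases $W\le C_D(q+\overline\varphi_D(K))$, which proves the first claim.

For OE-all, fix $p$ with $\omega_{(p)}>0$. Some run has $K-p+k\le q\le2(K-p+k)$, and then $\omega_{(K-q+k)}\ge\omega_{(p)}$. Take $z$ from that run. Require, in every run, that all round-$r$ errors be at most $z/\sqrt{n_r}$, with that run's own $n_r$. This fails with probability at most $2KDRJ\,e^{-z^2/(2\sigma^2)}$. When it holds, sub-optimal arms score below $z$ in every run, while $k$ arms score above $z$ in the chosen run. We conclude with $\lfloor T/J\rfloor-K\ge T/(2J)$. ∎

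## B LOWER BOUND

All arms in this section are Gaussian with covariance $\sigma^2I$. Let $T_j$ be the number of pulls of arm $j$.

### B.1 Change of measure

Suppose that $\theta'$ differs from $\theta$ only in arm $j$, by a Euclidean distance $d$. Consider the event $F=\{i\in\widehat S,\ T_j\le n\}$, for an integer $n\ge0$. It is determined by the algorithm's random seed, the samples of the other arms, and the first $n$ samples of $j$. The likelihood ratio $d\mathbb P_\theta/d\mathbb P_{\theta'}$ of these data has second moment $e^{nd^2/\sigma^2}$ under $\theta'$. By Cauchy–Schwarz,
$$\mathbb P_{\theta'}(F)\ge\mathbb P_\theta(F)^2\,e^{-nd^2/\sigma^2}.\tag{4}$$

**Lemma 4.** *Let $\theta\in\mathcal C(p,\omega)$. For some pairs $(i,j)$, let $\theta^{ij}\in\mathcal C(p,\omega)$ be obtained by moving arm $j$ a Euclidean distance $d_{ij}$, in such a way that $i$ becomes sub-optimal. Set $d_{ij}=\infty$ for all other pairs. Suppose that*
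$$\sum_j\max_{i\in S}d_{ij}^{-2}\ge V>0\quad\text{for every }S\subseteq\mathcal S^\star(\theta)\text{ of size }k.$$
*Then every algorithm errs with probability at least $e^{-T/(\sigma^2V)}/(4K^4)$ on $\theta$ or on some $\theta^{ij}$.*

*Proof.* We may assume that the algorithm is correct on $\theta$ with probability at least $1/2$. Whenever it is correct, some pair with $i\in\widehat S$ and $d_{ij}<\infty$ satisfies $T_j\le T/(Vd_{ij}^2)$, since otherwise $\sum_jT_j>T$. One fixed pair therefore has this property with probability at least $1/(2K^2)$. Apply (4) with $n=\lfloor T/(Vd_{ij}^2)\rfloor$, noting that $i\in\widehat S$ is an error under $\theta^{ij}$. ∎

### B.2 Proof of Theorem 2

Rescaling the observations, we take $\omega=1$. All means below have integer coordinates. By the definition of the gaps, such an instance lies in $\mathcal C(p,1)$ if it has at least $p$ optimal arms and $\mathrm M(i,j)>0$ for all distinct optimal $i,j$. We use three constructions.

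**Step 1: a flat front gives $V\ge c_D(k+\varphi_D(K))$.** Let $m:=\lfloor K^{1/(D-1)}\rfloor$. Choose distinct points $y_1,\dots,y_K\in\{0,\dots,m\}^{D-1}$ that include all of $\{0,\dots,m-1\}^{D-1}$, and set
$$\theta_i:=2\Big(y_i,\ -\sum_dy_i^d\Big).$$
These vectors are distinct, and their coordinates are even and sum to zero. Hence $\mathrm M(i,j)\ge2$ for $i\ne j$.

For $j\neq i$, define $\theta^{ij}$ by moving arm $j$ to $\theta_i+\mathbf 1$. Then $i$ is sub-optimal, and $\mathrm M\ge1$ between any two of the other $K-1\ge p$ arms. So $\theta^{ij}\in\mathcal C(p,1)$, and
$$d_{ij}\le2D^{3/2}\|y_i-y_j\|.$$

For an integer $1\le t\le m$, at least $t^{D-1}$ of the points lie within distance $t$ of $y_i$. All of them lie within distance $m$. The $l$-th nearest other point is therefore within distance
$$\lceil(l+1)^{1/(D-1)}\rceil\le3\,l^{1/(D-1)}.$$
Using a single $i\in S$, the sum in Lemma 4 is at least $c_D\varphi_D(K)$.

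Moreover, each $i\in S$ has another point within distance $3$, and each point is within distance $3$ of at most $7^{D-1}$ points. So the sum is also at least $c_Dk$.

**Step 2: for $D\ge3$, a staircase gives $V\ge c_D(K-p)$.** Let $s:=K-p$. If $s\le3$, Step 1 suffices. Otherwise let $m:=\lfloor s/2\rfloor\ge2$.

Place one arm at the origin and $m-1$ *copies* at $-\mathbf 1$. Split the remaining arms into layers $a=1,2,\dots$ of $m$ arms each, the last one possibly smaller. Arm $l\in[m]$ of layer $a$ has mean
$$(2a,\ -2ma+l,\ -2ma-l),$$
with the third coordinate repeated when $D>3$. We regard the origin as layer $0$.

Within a layer, coordinates 2 and 3 are ordered oppositely. Between two layers, the later one wins in coordinate 1 and the earlier one wins in all the others. So only the copies are sub-optimal, and $\theta\in\mathcal C(p,1)$.

For an optimal arm $i$ we define the following alternatives.

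- If $i$ is the origin, move any copy to $\mathbf 1$. It dominates exactly the origin and the other copies.
- If $i$ is in layer $a\ge1$, take any arm $j$ of layer $a-1$ (any copy if $a=1$) and raise its first coordinate to $2a+1$. It then dominates exactly layer $a$. Later layers still beat it in coordinate 1, and the other optimal arms still beat it in coordinate 2 or 3.

In each alternative at most $2m-1\le s$ arms are sub-optimal, and $\mathrm M>0$ between any two optimal arms. All alternatives thus lie in $\mathcal C(p,1)$. Every optimal arm has at least $m-1\ge s/5$ of them, each with $d_{ij}^2\le\max(16,4D)\le6D$. So $V=s/(30D)$ is valid.

**Step 3: for $D=2$, clusters give $V\ge c_DKk/p$.** If $K<2p$, Step 1 suffices. Otherwise place $p$ optimal arms at $\theta_i=(2i,-2i)$ for $i\in[p]$. Spread the other arms evenly over the points $\theta_i-\mathbf 1$, so that each point receives at least $\lfloor K/p\rfloor-1\ge K/(3p)$ arms.

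Moving one of them from $\theta_i-\mathbf 1$ to $\theta_i+\mathbf 1$ makes it replace $i$ in the Pareto set. The instance stays in $\mathcal C(p,1)$ and $d_{ij}^2=8$. The clusters are disjoint, so $V=Kk/(24p)$ is valid.

The best applicable construction has $V\ge c_DN_D$, and Lemma 4 concludes. ∎

### B.3 Proof of Proposition 1

In round $r$, EGE-SR-$k$ brings every active arm to
$$n_r^{\rm SR}=\Big\lceil\frac{T-K}{(K+1-r)\,\overline{\log}K}\Big\rceil$$
samples, where $\overline{\log}K=\frac12+\sum_{i=2}^K\frac1i$. It then removes one arm, accepts it if it is empirically optimal, and stops after $k$ acceptances.

On the instance of Step 1, with probability tending to one, all active arms are empirically optimal in the first $k$ rounds. The algorithm then stops with $T_j\le n_k^{\rm SR}$ for all $j$. So for large $T$ some arm $i$ satisfies
$$\mathbb P_\theta\big(i\in\widehat S,\ \max_jT_j\le n_k^{\rm SR}\big)\ge\frac1{2K}.$$
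Take $j\neq i$ with $\|y_i-y_j\|\le3$ and apply (4) to $\theta^{ij}$. As $k\le K/2$, we have $n_k^{\rm SR}=O(T/(K\log K))$ for large $T$, which gives the claim. ∎

## C ANALYSIS FOR TWO OBJECTIVES

We prove Theorem 3. Rescale so that $\omega=1$, and write $N=Kk/p$. If $k>p/2$, then $N>K/2$ and Corollary 1 suffices. We assume $k\le p/2$.

### C.1 Cheap certificates

For a matrix $Q$ of $K$ means, let $G_\gamma(Q)$ be the set of arms $i$ with $\mathrm M(Q_i,Q_j)\ge\gamma$ for all $j\ne i$. Two arms of $G_\gamma(Q)$ differ by at least $\gamma$ in both coordinates. Fix an arm $j$ and group the values $\mathrm M(Q_i,Q_j)$, for $i\in G_\gamma(Q)\setminus\{j\}$, by the coordinate attaining the maximum. It follows that
$$\text{in each of the two groups, the }l\text{-th smallest value is at least }l\gamma.\tag{5}$$

**Lemma 5.** *If $\theta\in\mathcal C(p,1)$ and $\sum_j\|Q_j-\theta_j\|^2\le p/96$, then $|G_{1/2}(Q)|\ge p/2$.*

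*Proof.* Let $u_j:=\|Q_j-\theta_j\|$. A good arm $i\notin G_{1/2}(Q)$ has $1\le \mathrm M(i,j)<\frac12+u_i+u_j$ for some $j$. So either $u_i>1/4$, or $u_j>1/4$ and $\mathrm M(i,j)<4u_j$. By (5) applied to $\theta$ with $\gamma=1$, an arm with $u_j>1/4$ accounts for at most $1+8u_j\le48u_j^2$ such good arms. The total is at most $p/2$. ∎

Suppose that $|G_{1/2}(Q)|\ge p/2$. By (5),
$$\sum_{i\in G_{1/2}(Q)}\ \sum_{j\ne i}\mathrm M(Q_i,Q_j)^{-2}\le 8K\sum_{l\ge1}l^{-2}\le14K.$$
Let $S$ contain the $k$ arms of $G_{1/2}(Q)$ with the smallest inner sums. Define
$$w_j:=\frac NK+4\,\mathbb I\{j\in S\}+\sum_{i\in S\setminus\{j\}}\mathrm M(Q_i,Q_j)^{-2},\qquad\|U\|_w:=\max_j\sqrt{w_j}\,\|U_j\|.$$
Then $\sum_jw_j\le N+4k+28N\le33N$. Moreover,
$$\|Q-\theta\|_w<\tfrac12\ \Longrightarrow\ S\subseteq\mathcal S^\star.\tag{6}$$
Indeed, for $i\in S$ and $j\ne i$, both $\|Q_i-\theta_i\|$ and $\|Q_j-\theta_j\|$ are then smaller than $\mathrm M(Q_i,Q_j)/2$.

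### C.2 The algorithm

Let $L:=\lceil\log_2K\rceil$ and $h:=T/(1056\,N2^L)$. First draw an initial block of $\lceil T/(4K)\rceil$ samples from each arm. Then repeat the following *trial*.

1. Let $Q$ be the empirical means of all samples so far. If $|G_{1/2}(Q)|<p/2$, give up. Otherwise compute $S$ and $w$.
2. For $t=0,\dots,L$, draw a fresh block of $\lceil2^thw_j\rceil$ samples from each arm $j$, with means $Y_t$. Abandon the trial if $\|Y_t-Q\|_w>\frac18+\frac t{8L}$.
3. If the trial was not abandoned, return $S$.

The algorithm also gives up if the next block would exceed the budget.

Take $T$ large enough that $hN\ge K$. Then $hw_j\ge1$, so a trial ending at block $t$ uses at most $132\,Nh2^t\le T/8$ samples. The initial block uses at most $T/2$.

### C.3 Proof of Theorem 3

If a block has $m$ samples of arm $j$ with mean $y$, call $m\|y-\theta_j\|^2$ the *deviation* of $j$ in that block. Let $X_j$ be the sum of the deviations of $j$ over all blocks, and let $X:=\sum_jX_j$.

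Given the past, a deviation $\xi$ satisfies $\mathbb P(\xi>u)\le4e^{-u/(2\sigma^2)}$, hence $\mathbb E\,e^{\xi/(4\sigma^2)}\le5$. Every block has at least $hN$ samples, so there are at most $B:=1056\cdot2^L$ blocks. Conditioning successively gives
$$\mathbb P(X>x)\le5^{KB}e^{-x/(4\sigma^2)}.$$
The prefactor does not depend on $T$. It therefore suffices to prove correctness when
$$X\le x:=\frac{T}{2\cdot10^6\,NL^2}.$$

**Trials can always start.** Let $T_j\ge T/(4K)$ be the current number of samples of arm $j$. By convexity,
$$\|Q_j-\theta_j\|^2\le X_j/T_j.\tag{7}$$
Thus $\sum_j\|Q_j-\theta_j\|^2\le4Kx/T\le p/96$, and Lemma 5 applies.

**A returned set is correct.** In a completed trial, $\|Y_L-Q\|_w\le1/4$ and $\|Y_L-\theta\|_w^2\le x/(2^Lh)<1/16$. So (6) applies.

**The budget does not run out.** If a trial is abandoned at $t\ge1$, then $\|Y_t-Y_{t-1}\|_w>1/(8L)$. One of these two blocks is farther than $1/(16L)$ from $\theta$, so the trial contributes at least $2^th/(512L^2)$ to $X$. The same bound holds for a trial abandoned at $t=0$ with $\|Y_0-\theta\|_w>1/16$. Together, these trials use at most $132\cdot512\,NL^2x$ samples.

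Every other abandoned trial stops at $t=0$ and has $\|Q-\theta\|_w>1/16$. By (7), at the start of such a trial,
$$\frac h{256}<\sum_jX_j\,\frac{hw_j}{T_j}.\tag{8}$$
The trial adds at least $hw_j$ samples to arm $j$, and $hw_j\le33Nh\le T_j$. Since $y\le2\log(1+y)$ on $[0,1]$, the sum of $hw_j/T_j$ over these trials is at most $2\log(4K)\le6L$. Summing (8), there are at most $1536\,Lx/h$ such trials. They use at most $132\cdot1536\,NLx$ samples.

Abandoned trials thus use at most $132\cdot2048\,NL^2x<T/4$ samples. Adding the initial block and the current trial gives less than $T$. The algorithm never gives up, so it eventually returns a set, and that set is correct. ∎
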